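\documentclass[10pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\tens}[1]{\bm{\mathcal{#1}}}
\newcommand{\mat}[1]{\bm{#1}}
\newcommand{\tA}{\tens{A}}
\newcommand{\tB}{\tens{B}}
\newcommand{\tW}{\tens{W}}
\newcommand{\tX}{\tens{X}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vc}{\bm{c}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vpsi}{\bm{\psi}}
\newcommand{\mPsi}{\bm{\Psi}}
\newcommand{\mT}{\bm{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cone}{\mathcal{C}}

\title{Block Gauss-Seidel methods with condition-free rates for deblurring with short kernels}
\author{Claude}
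\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Randomized block Gauss-Seidel methods have been proposed for deblurring under the t-product, but their guarantees deteriorate with the conditioning of the blur. We remove this dependence for kernels of bounded width by updating along a fixed family of windowed Fourier vectors. The same vectors serve every tube frequency, and as a result the analysis extends to images with no periodic direction. Consider any $d$-level Toeplitz system of order $N=n^d$ whose symbol is a nonzero, nonnegative trigonometric polynomial of degree at most $D$ in each variable. A pseudoinverse-free block method solves it to relative root-mean-square error $\varepsilon$ in the energy norm using $O(N\log N\log(2/\varepsilon))$ expected arithmetic operations. The constant depends only on $d$ and $D$, and the zeros of the symbol are unrestricted. This covers least-squares deblurring from a full convolution and least-norm deblurring of a cropped image. For symbols that are also even in each variable, one fast orthogonal transform yields spectrally equivalent preconditioners. A variant with larger blocks costs $N\log(2/\varepsilon)$ times a polynomial in $D\log N$, for fixed $d\ge2$.
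\end{abstract}

\maketitle

\section{Introduction}

We study the t-product regression problem
\begin{equation}\label{eq:reg}
\min_{\tX\in\CC^{n\times l\times p}}\|\tA\tX-\tB\|_F^2
\end{equation}
when the measurement operator is a blur. We call $\tA\in\CC^{(n+D)\times n\times p}$ a \emph{blur tensor of degree $D$} if $\tA_{tsk}=H_{t-s,k}$, where $H_{r,k}=0$ unless $0\le r\le D$. Each lateral slice of $\tX$ is then an image, and $\tA$ convolves it with the kernel $H$. The convolution is periodic along the tubes and uses a zero background in the other direction.

Photographs are not periodic in either direction. Without periodicity, least-squares and least-norm deblurring lead to a system
\begin{equation}\label{eq:toep}
\mT_n(g)\vx=\bm f,
\end{equation}
where $\mT_n(g)$ is a banded multilevel Toeplitz matrix with symbol $g\ge0$; see Section~\ref{sec:app}. The symbols of averaging, motion and defocus blurs typically vanish along curves, so these systems become increasingly ill-conditioned as the image grows.

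Castillo et al.~\cite{castillo} analyzed the tensor randomized block Gauss-Seidel method (TRBGS) and a pseudoinverse-free averaging variant (TRBAGS), and applied them to video frames blurred by two $5\times5$ filters. Their rates depend on the conditioning of the operator, and they ask what can be gained from weighting the updates. We show that a fixed change of update directions, together with diagonal weights, makes the rate independent of the entries of the kernel.

The idea comes from a restriction that is particular to the t-product. A slice method uses the same update directions at all tube frequencies, and each frequency sees a different one-dimensional filter. We are therefore led to look for directions that work for \emph{all} filters of a given length. Once they are found, they can be used in each variable in turn, which solves~\eqref{eq:toep} in nearly linear time.

\subsection{Notation}
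Let $[n]=\{1,\dots,n\}$. We assume $n\ge3$, $1\le D\le n$ and $0<\varepsilon<1$, and write $N=n^d$. Vectors, matrices and tensors are denoted by $\vx$, $\mat A$ and $\tA$. The discrete Fourier transform along the tubes turns t-products, adjoints and pseudoinverses into the corresponding matrix operations on the $p$ frontal faces, and multiplies all Frobenius norms by the same constant~\cite{kilmer}.

We regard $\vx\in\CC^N$ as a function on $\mathbb Z^d$ that vanishes outside $[n]^d$. For finitely supported $\vx$ and $g\ge0$, put
\[
\hat{\vx}(\theta)=\sum_t\vx(t)e^{\ii t\cdot\theta},\qquad
\|\vx\|_g^2=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}g(\theta)|\hat{\vx}(\theta)|^2\,d\theta .
\]
Let $\cone_D^d$ be the cone of nonnegative trigonometric polynomials $g(\theta)=\sum_sg_se^{\ii s\cdot\theta}$ of degree at most $D$ in each variable, and let $\cone_D=\cone_D^1$. Note that $|g_s|\le g_0$. The matrix $\mT_n(g)=(g_{t-s})_{t,s\in[n]^d}$ satisfies $\vx^*\mT_n(g)\vx=\|\vx\|_g^2$, so it is positive definite when $g\ne0$. The shift on sequences is $(Z\vx)(t)=\vx(t-1)$. Distances between frequencies are taken modulo $2\pi$.

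Costs count exact arithmetic operations and evaluations of elementary functions. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless we say otherwise.

\subsection{Randomized block Gauss-Seidel methods}
Randomized Gauss-Seidel was analyzed by Leventhal and Lewis~\cite{ll}. For the t-product, the methods of~\cite{castillo} have since been combined with momentum~\cite{ji}. For matrices, suitable block methods are insensitive to a group of large singular values~\cite{dnry,lok}. These bounds still involve the smallest singular value, which is the source of the difficulty for short kernels. Griebel and Oswald~\cite{go12} bounded the rate of randomized subspace corrections by the stability constant of a space splitting. We use that framework; our task is to construct the splitting.

\subsection{Solvers for multilevel Toeplitz systems}
Periodic blurs are diagonalized by the fast Fourier transform (FFT), and symmetric blurs with reflective boundaries by the cosine transform~\cite{nct}. Both models prescribe the scene outside the image. The cropped model does not, but its linear systems cannot be diagonalized in this way~\cite{cai}.

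For fixed $D$ and $d\ge2$, nested dissection~\cite{lrt} solves~\eqref{eq:toep} in $O(N^{3(d-1)/d})$ operations, and fast matrix multiplication lowers the $3$ to any exponent above that of matrix multiplication. Multigrid methods are designed around the zeros of the symbol. They have been developed for isolated zeros~\cite{fs,ad} and for certain anisotropic symbols~\cite{fh}.

For preconditioning by fast transforms there are well-known obstacles. Serra-Capizzano and Tyrtyshnikov~\cite{st} ruled out superlinear circulant-like preconditioners for multilevel problems. Noutsos, Serra-Capizzano and Vassalos~\cite{nsv} showed that even spectral equivalence fails, in general, for the multilevel circulant and sine-transform algebras. To our knowledge, no nearly linear solver was known for all symbols in $\cone_D^d$, even for $d=2$.

\subsection{Local Fourier bases}
Our directions form a tight frame of the kind introduced in~\cite{dgm}, and their orthogonal counterpart is the local cosine basis of~\cite{cm}. The windows shrink dyadically toward the boundary, as in Israel's work on time-frequency localization~\cite{israel}. Localizing a Sobolev norm by Hardy's inequality is classical. Our main estimate is also related to H\"ormander's inequalities for derivatives of a symbol~\cite{hormander} and to weighted Littlewood--Paley theory~\cite{gw}. Tensor products of splittings are studied in~\cite{go95}. What we add is a discrete estimate that is uniform over the whole cone $\cone_D$, a version with polynomial dependence on $D$, and the resulting solvers.

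\subsection{Contributions and Organization}
Section~\ref{sec:main} presents the methods and four theorems.
\begin{itemize}
\item For blur tensors of fixed degree, $O(n\log(2/\varepsilon))$ single-slice updates reduce the residual error in~\eqref{eq:reg} by the factor $\varepsilon$ (Theorem~\ref{thm:tensor}).
\item For fixed $d$ and $D$, every system~\eqref{eq:toep} with nonzero $g\in\cone_D^d$ is solved in $O(N\log N\log(2/\varepsilon))$ expected operations (Theorem~\ref{thm:toep}). This is our main result.
\item If $g$ is also even in each variable, then $\mT_n(g)$ is spectrally equivalent to its diagonal in one fixed, fast orthonormal basis (Theorem~\ref{thm:orth}). For these symbols, the obstacle found in~\cite{nsv} disappears after a change of algebra.
\item Our bounds on the constants above grow like $\exp(O(D\log 2D))$ for fixed $d$. Larger blocks make the cost polynomial in $D$, at the price of logarithmic factors in $N$ (Theorem~\ref{thm:wide}).
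\end{itemize}
The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:app} applies the results to deblurring.

\section{Methods and Main Results}\label{sec:main}

\subsection{A Fourier frame adapted to the boundary}\label{sec:frame}
A TRBGS step minimizes the residual over a sampled block of lateral slices of $\tA$. With blocks of bounded size, this takes order $n^3$ steps even for the shortest blur, however the blocks are sampled.

\begin{proposition}\label{prop:slow}
Let the first frontal slice of $\tA$ be convolution with $(1,1)$, and let the others vanish. For every distribution on blocks of at most $m$ lateral slices, there is a nonzero $\tB$ in the range of $\tA$ for which TRBGS, started at zero, satisfies
\[
\E\|\tA\tX^{(k)}-\tB\|_F^2\ge(1-\mu)^{2k}\|\tB\|_F^2,\qquad
\mu=\min\Big\{1,\;5\Big(\frac{m+1}{n+1}\Big)^3\Big\}.
\]
\end{proposition}

We therefore change the directions. Let $\varphi(s)=e^{-1/s}$ for $s>0$ and $\varphi(s)=0$ otherwise, and set
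\[
\sigma(s)=\sin\Big(\frac\pi2\,\frac{\varphi(1+s)}{\varphi(1+s)+\varphi(1-s)}\Big).
\]
This is a standard cutoff of Gevrey order two. It is nondecreasing, vanishes for $s\le-1$, and satisfies $\sigma(s)^2+\sigma(-s)^2=1$ and $|\sigma^{(k)}|\le C^kk!^2$.

Let $P$ be the power of two with $3P\le n<6P$. Let $b_0<\dots<b_J$ be the points
\[
0,\ 1,\ 2,\ 4,\ \dots,\ P,\ n-P,\ \dots,\ n-4,\ n-2,\ n-1,\ n,
\]
so that $J\le2\log_2n$. Put $\ell_j=b_j-b_{j-1}$ and $r_j=\frac14\max\{1,\min(b_j,n-b_j)\}$, and define the windows
\[
\chi_j(t)=\sigma\Big(\frac{t-\frac12-b_{j-1}}{r_{j-1}}\Big)\,
\sigma\Big(\frac{b_j-t+\frac12}{r_j}\Big),\qquad j\in[J].
\]
Write $S_j=\{t\in\mathbb Z:\chi_j(t)\ne0\}$ and $\delta(t)=\min(t,n+1-t)$. We have $r_{j-1}+r_j\le\ell_j$ and $r_{j-1},r_j\ge\ell_j/16$. The following properties are read off from the definition.
\begin{enumerate}
\item[(W1)] Each $S_j\subset[n]$ consists of at most $2\ell_j$ consecutive integers, and $\chi_j^2\ge\frac12$ on at least $\ell_j$ of them. Each $t\in[n]$ lies in at most two of the $S_j$, and $\sum_j\chi_j(t)^2=1$.
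\item[(W2)] $|\chi_j^{(k)}|\le C^kk!^2\ell_j^{-k}$ on $\mathbb R$ for all $k\ge0$.
\item[(W3)] $\ell_j/6\le\delta(t)\le3\ell_j$ on $S_j$. Moreover, $S_j\subset[1,3\ell_j]$ for $j\le(J+1)/2$, and $\chi_{J+1-j}(t)=\chi_j(n+1-t)$.
\end{enumerate}

For $\alpha=(j,\nu)$ with $0\le\nu<2\ell_j$, let $\ell_\alpha=\ell_j$, $\xi_\alpha=\pi\nu/\ell_j$ and
\[
\vpsi_\alpha(t)=(2\ell_j)^{-1/2}\chi_j(t)e^{-\ii\xi_\alpha t}.
\]
These vectors are the columns of a matrix $\mPsi\in\CC^{n\times2n}$ that depends only on $n$. By (W1) and Parseval's identity,
\[
\mPsi\mPsi^*=\mat I,\qquad \tfrac14\le\|\vpsi_\alpha\|^2\le1 .
\]
Both $\mPsi$ and $\mPsi^*$ can be applied in $O(n\log n)$ operations, using one FFT per window.

Below, $K_D\ge1$ is the constant of Lemma~\ref{lem:uniform}. It depends only on $D$, and $K_D\le(2D)^{CD}$.

\subsection{Randomized Gauss-Seidel for t-product deblurring}
Let $\tW\in\CC^{n\times2n\times p}$ have first frontal slice $\mPsi$ and all other frontal slices zero. Algorithm~\ref{alg:tensor} is TRBGS with single slices, applied to the factorized operator $\tA\tW$ and written in the original unknown.

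\begin{algorithm}[ht]
\caption{Tensor randomized Gauss-Seidel in the frame $\mPsi$}\label{alg:tensor}
\begin{algorithmic}
\State $\tX^{(0)}=0$
\For{$k=1,2,\dots$}
\State Sample one of the $2n$ indices $\alpha$ uniformly
\State $\tX^{(k)}=\tX^{(k-1)}-\tW_{:\alpha:}(\tA\tW_{:\alpha:})^\dagger(\tA\tX^{(k-1)}-\tB)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:tensor}
Let $\tA$ be any blur tensor of degree $D$, let $\tB$ be arbitrary, and let $\tX^\ddagger=\tA^\dagger\tB$ be the least-norm solution of~\eqref{eq:reg}. The iterates of Algorithm~\ref{alg:tensor} satisfy
\begin{align*}
\E\|\tA\tX^{(k)}-\tA\tX^\ddagger\|_F^2&\le\Big(1-\frac1{2K_Dn}\Big)^k\|\tA\tX^\ddagger\|_F^2,\\
\E\|\tX^{(k)}-\tX^\ddagger\|_F^2&\le(4n)^{2D}\Big(1-\frac1{2K_Dn}\Big)^k\|\tX^\ddagger\|_F^2 .
\end{align*}
\end{theorem}

The order $1/n$ cannot be improved by any fixed distribution on single directions. In a nonzero Fourier face, the expected projector has trace at most one and acts on a range of dimension $n$.

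\subsection{Randomized block averaging Gauss-Seidel for multilevel systems}
In $d$ dimensions we use the Kronecker power $\mPsi^{\otimes d}$, whose columns are $\vpsi_\alpha=\vpsi_{\alpha_1}\otimes\dots\otimes\vpsi_{\alpha_d}$. For $Q=(j_1,\dots,j_d)\in[J]^d$, let $\mPsi_Q$ contain the columns with windows $j_1,\dots,j_d$. Let $\mat\Gamma_Q$ be the diagonal matrix of their energies $\|\vpsi_\alpha\|_g^2$. Algorithm~\ref{alg:toep} takes weighted steps of TRBAGS type on these blocks. It uses an exact line search and has no parameters to tune.

\begin{algorithm}[ht]
\caption{Randomized block averaging Gauss-Seidel in the frame $\mPsi^{\otimes d}$}\label{alg:toep}
\begin{algorithmic}
\State $\vx^{(0)}=0$, \ $\mT=\mT_n(g)$
\For{$k=1,2,\dots$}
\State Sample $Q=(j_1,\dots,j_d)$ uniformly from $[J]^d$
\State Compute $\vr=\mT\vx^{(k-1)}-\bm f$ on the box $S_{j_1}\times\dots\times S_{j_d}$
\State $\vv=\mPsi_Q\mat\Gamma_Q^{-1}\mPsi_Q^*\vr$
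\State $\vx^{(k)}=\vx^{(k-1)}-\dfrac{\vv^*\vr}{\vv^*\mT\vv}\,\vv$ \quad (no change if $\vv=0$)
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:toep}
Let $g\in\cone_D^d$ be nonzero, $\mT=\mT_n(g)$ and $\vx^\ddagger=\mT^{-1}\bm f$. Then
\begin{equation}\label{eq:equiv}
K_D^{-d}\,\mT^{-1}\preceq\sum_Q\mPsi_Q\mat\Gamma_Q^{-1}\mPsi_Q^*\preceq K_D^d\,\mT^{-1},
\end{equation}
and the iterates of Algorithm~\ref{alg:toep} satisfy
\[
\E\|\vx^{(k)}-\vx^\ddagger\|_g^2\le\big(1-K_D^{-2d}J^{-d}\big)^k\|\vx^\ddagger\|_g^2 .
\]
The right side falls below $\varepsilon^2\|\vx^\ddagger\|_g^2$ after $O(N\log N\log(2/\varepsilon))$ expected operations, including the computation of the weights. The implied constant depends only on $d$ and $D$.
\end{theorem}

For symmetric kernels the redundancy of the frame is unnecessary. Let $\mat U\in\mathbb R^{n\times n}$ have the columns
\[
\vu_{j,\nu}(t)=\sqrt{2/\ell_j}\;\chi_j(t)\cos\Big(\frac{\pi(\nu+\frac12)(t-\frac12-b_{j-1})}{\ell_j}\Big),\qquad j\in[J],\quad 0\le\nu<\ell_j .
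\]
This is a discrete local cosine basis, so $\mat U$ is orthogonal and can be applied in $O(n\log n)$ operations~\cite[Section 8.4]{mallat}. Indeed, $\mat U^\top$ applies plane rotations to pairs of entries placed symmetrically about the points $b_j+\frac12$, followed by a type-IV cosine transform on each interval.

\begin{theorem}\label{thm:orth}
Let $g\in\cone_D^d$ be even in each variable, and let $\mat G=(\mat U^{\otimes d})^\top\mT_n(g)\,\mat U^{\otimes d}$. Then
\[
K_D^{-d}\operatorname{diag}(\mat G)\preceq\mat G\preceq K_D^d\operatorname{diag}(\mat G).
\]
\end{theorem}

\subsection{Larger blocks for wide kernels}
Let $M=C_0D\log n$, where $C_0$ is a sufficiently large constant depending only on $d$. For each power of two $q$ with $1\le q\le n$, and each integer $0\le m<q$, define the block
\begin{equation}\label{eq:blocks}
\tau_{q,m}=\big\{\alpha:\ q/6\le\ell_\alpha\le30M^3q,\quad|\xi_\alpha-2\pi m/q|\le M^2/q\big\}.
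\end{equation}
There are fewer than $2n$ such blocks. A window that contributes to $\tau_{q,m}$ does so with $O(M^2\ell_j/q)$ indices, and the lengths of these windows sum to $O(M^3q)$. Hence $|\tau_{q,m}|=O(M^5)$. Let $\mathcal F$ be the indexed family of all $d$-fold products of these blocks. For $\tau\in\mathcal F$, let $\mPsi_\tau$ contain the corresponding columns of $\mPsi^{\otimes d}$.

\begin{theorem}\label{thm:wide}
Let $d\ge2$, let $g\in\cone_D^d$ be nonzero, and let $\vx^\ddagger$ solve~\eqref{eq:toep}. The following hold with constants depending only on $d$.
\begin{enumerate}
\item[(i)] Start at zero. At each step, sample $\tau\in\mathcal F$ uniformly and minimize the error in $\|\cdot\|_g$ over corrections in the range of $\mPsi_\tau$. Then
\[
\E\|\vx^{(k)}-\vx^\ddagger\|_g^2\le\Big(1-\frac1{CN\log^{2d}n}\Big)^k\|\vx^\ddagger\|_g^2 .
\]
\item[(ii)] A deterministic method, which combines the corrections from all blocks within conjugate gradients, returns $\vx$ with $\|\vx-\vx^\ddagger\|_g\le\varepsilon\|\vx^\ddagger\|_g$ in
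$O\big(N(D\log n)^{15d}\log(2/\varepsilon)\big)$
operations.
\end{enumerate}
\end{theorem}

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Lemmas}
By the Fej\'er--Riesz theorem, every nonzero $w\in\cone_D$ is a positive multiple of
\begin{equation}\label{eq:FR}
\prod_{i=1}^D|1-a_ie^{\ii\theta}|^2,\qquad|a_i|\le1,
\end{equation}
where some $a_i$ may be zero. If $w$ is even, the multiset of the $a_i$ is closed under conjugation. For $R\subset[D]$, put
\[
L_R=\prod_{i\in R}(1-a_iZ),\qquad h_R(\theta)=\prod_{i\in R}(1-a_ie^{\ii\theta}).
\]
If $w$ equals~\eqref{eq:FR}, then $\|\vx\|_w=\|L_{[D]}\vx\|$. We will also use the \emph{reflection} $\vx(t)\mapsto\overline{\vx(n+1-t)}$. It preserves $|\hat{\vx}|$, and hence every norm $\|\cdot\|_w$.

The first lemma bounds the cost of deleting factors from the filter, wherever its roots lie.

\begin{lemma}\label{lem:hardy}
Let $w$ equal~\eqref{eq:FR}. For $\vx\in\CC^n$ and $R\subset[D]$,
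\begin{equation}\label{eq:hardy}
\sum_{t\ge1}t^{-2(D-|R|)}|L_R\vx(t)|^2\le4^{D-|R|}\|\vx\|_w^2 .
\end{equation}
Consequently, for all $w\in\cone_D$ and $\vx\in\CC^n$,
\begin{equation}\label{eq:cond}
(4n)^{-2D}(\max w)\|\vx\|^2\le\|\vx\|_w^2\le(\max w)\|\vx\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\vu$ vanishes for $t\le0$, and let $\vv=(1-a_iZ)\vu$. Then $\vu(t)=\sum_{s=1}^ta_i^{t-s}\vv(s)$. For $k\ge0$ it follows that
\[
t^{-k-1}|\vu(t)|\le\frac1t\sum_{s=1}^ts^{-k}|\vv(s)| .
\]
Hardy's inequality gives $\sum_{t\ge1}t^{-2k-2}|\vu(t)|^2\le4\sum_{t\ge1}t^{-2k}|\vv(t)|^2$. Applying this once for each $i\notin R$ proves~\eqref{eq:hardy}. The case $R=\emptyset$ gives $\|\vx\|^2\le(2n)^{2D}\|\vx\|_w^2$. Since the polynomial~\eqref{eq:FR} is at most $4^D$, the lower bound in~\eqref{eq:cond} follows by homogeneity. The upper bound is Parseval's identity.
\end{proof}

The next lemma is the central estimate. Both of its inequalities are linear in $w$.

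\begin{lemma}\label{lem:uniform}
There is $K_D\le(2D)^{CD}$ such that, for all $n$, $w\in\cone_D$, $\vx\in\CC^n$ and $\vc\in\CC^{2n}$,
\begin{equation}\label{eq:uniform}
\sum_\alpha\|\vpsi_\alpha\|_w^2\,|\vpsi_\alpha^*\vx|^2\le K_D\|\vx\|_w^2,\qquad
\|\mPsi\vc\|_w^2\le K_D\sum_\alpha\|\vpsi_\alpha\|_w^2\,|c_\alpha|^2 .
\end{equation}
If $w$ is even, the same inequalities hold for $\mat U$ and its columns.
\end{lemma}

\begin{proof}
We may assume that $w$ equals~\eqref{eq:FR}. Write $\lesssim$ for an inequality that holds up to a factor $(2D)^{CD}$. The only property of the frequencies $\xi_{j,\nu}$ that we use is that, for each $j$, they are $2\ell_j$ equally spaced points on the circle.

Let $\Omega_j=S_j+\{0,\dots,D\}$. By (W1), each integer lies in at most $2(D+1)$ of these sets, and each $\Omega_j$ is covered by $D+1$ disjoint runs of $2\ell_j$ consecutive integers. Define a smoothed symbol and, for any sequence $\vu$, a local energy:
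\begin{align*}
w_j(\theta)&=\prod_{i=1}^D\big(|1-a_ie^{\ii\theta}|^2+\ell_j^{-2}\big)=\sum_{R\subset[D]}\ell_j^{-2(D-|R|)}|h_R(\theta)|^2,\\
E_j(\vu)&=\sum_{R\subset[D]}\ell_j^{-2(D-|R|)}\sum_{t\in\Omega_j}|L_R\vu(t)|^2 .
\end{align*}

\emph{Step 1: multiplication by a window.} Put $\nabla=1-Z$. The product rule
$(1-a_iZ)(\chi\vu)=(Z\chi)\,(1-a_iZ)\vu+(\nabla\chi)\,\vu$
gives, by induction,
\[
L_{R'}(\chi_j\vu)=\sum_{R\subset R'}\big(Z^{|R|}\nabla^{|R'|-|R|}\chi_j\big)\,L_R\vu .
\]
By (W2), $|\nabla^k\chi_j|\lesssim\ell_j^{-k}$ for $k\le D$. Therefore
\begin{equation}\label{eq:leibniz}
E_j(\chi_j\vu)\lesssim E_j(\vu).
\end{equation}

\emph{Step 2: analysis.} The sequence $L_R(\chi_j\vx)$ is supported in $\Omega_j$, and its Fourier transform at $\xi_{j,\nu}$ equals $(2\ell_j)^{1/2}h_R(\xi_{j,\nu})\,\vpsi_{j,\nu}^*\vx$. Split this sequence into $D+1$ runs and apply Parseval's identity to each. Summing over $R$ and using~\eqref{eq:leibniz}, we get
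\[
\sum_\nu w_j(\xi_{j,\nu})|\vpsi_{j,\nu}^*\vx|^2\le(D+1)E_j(\chi_j\vx)\lesssim E_j(\vx).
\]
If $j\le(J+1)/2$ and $t\in\Omega_j$, then $\ell_j^{-1}\le(D+3)/t$ by (W3). The bounded overlap of the $\Omega_j$ and Lemma~\ref{lem:hardy} now give
\[
\sum_{j\le(J+1)/2}E_j(\vx)\lesssim\sum_R\sum_{t\ge1}t^{-2(D-|R|)}|L_R\vx(t)|^2\lesssim\|\vx\|_w^2 .
\]
Reflection exchanges the windows $j$ and $J+1-j$ and preserves the moduli of Fourier transforms. The remaining windows are thus covered by the same argument applied to the reflection of $\vx$. We conclude that
\begin{equation}\label{eq:analysis}
\sum_{j,\nu}w_j(\xi_{j,\nu})|\vpsi_{j,\nu}^*\vx|^2\lesssim\|\vx\|_w^2 .
\end{equation}

\emph{Step 3: synthesis.} Write $\mPsi\vc=\sum_j\chi_j\vv_j$, where $\vv_j(t)=(2\ell_j)^{-1/2}\sum_\nu c_{j,\nu}e^{-\ii\xi_{j,\nu}t}$ for $t\in\mathbb Z$. The operator $L_R$ multiplies $e^{-\ii\xi t}$ by $h_R(\xi)$. Parseval's identity on each run therefore gives
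$E_j(\vv_j)\le(D+1)\sum_\nu w_j(\xi_{j,\nu})|c_{j,\nu}|^2$.
By bounded overlap and~\eqref{eq:leibniz},
\begin{equation}\label{eq:synthesis}
\|\mPsi\vc\|_w^2\lesssim\sum_j\|L_{[D]}(\chi_j\vv_j)\|^2\le\sum_jE_j(\chi_j\vv_j)\lesssim\sum_{j,\nu}w_j(\xi_{j,\nu})|c_{j,\nu}|^2 .
\end{equation}

\emph{Step 4: the weights.} A coordinate vector in~\eqref{eq:synthesis} gives $\|\vpsi_{j,\nu}\|_w^2\lesssim w_j(\xi_{j,\nu})$. Taking $\vx=\vpsi_{j,\nu}$ in~\eqref{eq:analysis} gives the reverse bound, since $\|\vpsi_{j,\nu}\|^2\ge\frac14$. This proves~\eqref{eq:uniform}.

Now let $w$ be even, so that every $w_j$ is even. Use~\eqref{eq:analysis} and~\eqref{eq:synthesis} with the equally spaced frequencies $\pm\pi(\nu+\frac12)/\ell_j$, $0\le\nu<\ell_j$. The vector $\vu_{j,\nu}$ is a combination, with coefficients of modulus one, of the two windowed exponentials with these frequencies. Both carry the same weight $w_j$. Hence~\eqref{eq:analysis} and~\eqref{eq:synthesis} hold for $\mat U$ with an extra factor of two, and Step 4 applies again.
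\end{proof}

The third lemma turns uniformity over one-dimensional filters into a statement in $d$ dimensions.

\begin{lemma}\label{lem:tensorize}
Let $(\mat F_a)$ and $(\mat H_b)$ be finite families of $n\times m$ matrices such that
\[
\sum_a\|\mat F_a\vx\|_w^2\le K\sum_b\|\mat H_b\vx\|_w^2\qquad\text{for all }\vx\in\CC^m,\ w\in\cone_D .
\]
Then, for all $\vx\in\CC^{m^d}$ and $g\in\cone_D^d$,
\[
\sum_{a_1,\dots,a_d}\|(\mat F_{a_1}\otimes\dots\otimes\mat F_{a_d})\vx\|_g^2\le K^d\sum_{b_1,\dots,b_d}\|(\mat H_{b_1}\otimes\dots\otimes\mat H_{b_d})\vx\|_g^2 .
\]
If the hypothesis holds only for even $w$, the conclusion holds for $g$ even in each variable.
\end{lemma}

\begin{proof}
Fix the matrices acting in the last $d-1$ variables and call their Kronecker product $\mat R$. Let $\vy(\theta')\in\CC^m$ be the Fourier transform of $(\mat I\otimes\mat R)\vx$ in these variables. For every $\mat F$,
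\[
\|(\mat F\otimes\mat R)\vx\|_g^2=\frac1{(2\pi)^{d-1}}\int\|\mat F\vy(\theta')\|_{g(\cdot,\theta')}^2\,d\theta' .
\]
Each $g(\cdot,\theta')$ belongs to $\cone_D$, and is even in the second case. So we may replace the family $(\mat F_a)$ by $(\mat H_b)$ in the first variable, at the cost of a factor $K$. Repeat this in the other variables.
\end{proof}

The last lemma is the usual additive Schwarz estimate; see~\cite{go95,go12}.

\begin{lemma}\label{lem:schwarz}
Let $\mT=\mT_n(g)\succ0$ and $\mat B=\sum_\tau\mPsi_\tau\mat G_\tau^{-1}\mPsi_\tau^*$, where each $\mat G_\tau\succ0$.
\begin{enumerate}
\item[(a)] If every $\vx$ can be written as $\sum_\tau\mPsi_\tau\vc_\tau$ with $\sum_\tau\vc_\tau^*\mat G_\tau\vc_\tau\le K\|\vx\|_g^2$, then $\mat B\succeq K^{-1}\mT^{-1}$.
\item[(b)] If $\|\sum_\tau\mPsi_\tau\vc_\tau\|_g^2\le K\sum_\tau\vc_\tau^*\mat G_\tau\vc_\tau$ for all $(\vc_\tau)$, then $\mat B\preceq K\mT^{-1}$.
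\end{enumerate}
\end{lemma}

\begin{proof}
Let $\vr=\mT\vx$, so that $\vr^*\mT^{-1}\vr=\|\vx\|_g^2$. For (a), the Cauchy--Schwarz inequality gives
$\|\vx\|_g^2=\sum_\tau\vc_\tau^*\mPsi_\tau^*\vr\le K^{1/2}\|\vx\|_g(\vr^*\mat B\vr)^{1/2}$.
For (b), take $\vc_\tau=\mat G_\tau^{-1}\mPsi_\tau^*\vr$ to get $\|\mat B\vr\|_g^2\le K\vr^*\mat B\vr$, and combine this with $\vr^*\mat B\vr\le\|\vx\|_g\|\mat B\vr\|_g$.
\end{proof}

\subsection{Proofs of the results for short kernels}

\begin{proof}[Proof of Theorem~\ref{thm:toep}]
The first inequality in~\eqref{eq:uniform} has the form required by Lemma~\ref{lem:tensorize}, with $\mat F_\alpha=\vpsi_\alpha\vpsi_\alpha^*$ and $\mat H=\mat I$. So does the second, with $\mat F=\mPsi$ and $\mat H_\alpha\vc=c_\alpha\vpsi_\alpha$. Hence both hold for $\mPsi^{\otimes d}$ and $g$, with constant $K_D^d$. Since $\vx=\sum_Q\mPsi_Q\mPsi_Q^*\vx$, Lemma~\ref{lem:schwarz} gives~\eqref{eq:equiv}.

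Consider one step. Let $\bm e=\vx^{(k-1)}-\vx^\ddagger$, $\vr=\mT\bm e$ and $\mat B_Q=\mPsi_Q\mat\Gamma_Q^{-1}\mPsi_Q^*$, so that $\vv=\mat B_Q\vr$. The second inequality, applied to the coefficients $\mat\Gamma_Q^{-1}\mPsi_Q^*\vr$, gives $\|\vv\|_g^2\le K_D^d\,\vr^*\mat B_Q\vr$. If $\vv\ne0$, the line search lowers $\|\bm e\|_g^2$ by
\[
\frac{(\vr^*\mat B_Q\vr)^2}{\|\vv\|_g^2}\ge K_D^{-d}\,\vr^*\mat B_Q\vr .
\]
If $\vv=0$, the right side is zero. By~\eqref{eq:equiv}, its average over $Q$ is at least $K_D^{-2d}J^{-d}\|\bm e\|_g^2$. Iterating conditional expectations proves the rate.

For the cost, note that
\[
\|\vpsi_\alpha\|_g^2=\sum_sg_s\prod_{i=1}^d\vpsi_{\alpha_i}^*Z^{s_i}\vpsi_{\alpha_i},\qquad
\vpsi_{j,\nu}^*Z^s\vpsi_{j,\nu}=\frac{e^{\ii s\xi_{j,\nu}}}{2\ell_j}\sum_t\chi_j(t)\chi_j(t-s).
\]
The last sum does not depend on $\nu$, so all weights are found in $O(N)$ operations for fixed $d$ and $D$. A step involves only the sampled box and its neighbors within distance $D$. With FFTs it costs $O(N_Q\log N)$, where $N_Q=\prod_i2\ell_{j_i}$. The average of $N_Q$ is $(2n/J)^d$, and $\lceil2K_D^{2d}J^d\log(1/\varepsilon)\rceil$ steps suffice.
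\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orth}]
Apply the even cases of Lemmas~\ref{lem:uniform} and~\ref{lem:tensorize} in the same way. Since $\mat U^{\otimes d}$ is orthogonal, the two resulting inequalities read $\operatorname{diag}(\mat G)\preceq K_D^d\mat G$ and $\mat G\preceq K_D^d\operatorname{diag}(\mat G)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tensor}]
Every Fourier face of $\tW$ equals $\mPsi$. Every Fourier face $\mat A$ of $\tA$ is convolution with a filter supported in $\{0,\dots,D\}$, so $\mat A^*\mat A=\mT_n(w)$ for some $w\in\cone_D$. If $w=0$, this face of the iterate stays zero and agrees with that of $\tX^\ddagger$.

Otherwise, let $\bm e$ be a column of the error in this face, and let $\vr=\mT_n(w)\bm e$. By the normal equations, the update minimizes $\|\bm e\|_w^2$ along $\vpsi_\alpha$. It therefore lowers this quantity by $|\vpsi_\alpha^*\vr|^2/\|\vpsi_\alpha\|_w^2$. By~\eqref{eq:equiv} with $d=1$, the average decrease is at least $\|\bm e\|_w^2/(2K_Dn)$. Iterating and summing over columns and faces gives the first bound. Applying~\eqref{eq:cond} in each face before summing gives the second.
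\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slow}]
All faces of $\tA$ equal one matrix $\mat A$, so it suffices to consider a single vector. The Gram matrix $\mat G=\mat A^*\mat A$ is tridiagonal with entries $1,2,1$. Its smallest eigenvalue is $\lambda=4\sin^2\frac\pi{2(n+1)}$, with a unit eigenvector $\vv$ satisfying $|\vv(t)|^2\le2/(n+1)$. If $|\tau|\le m$, then $\mat G_{\tau\tau}$ is a direct sum of such matrices of order at most $m$, so $\mat G_{\tau\tau}\succeq4(m+1)^{-2}\mat I$. The projector $\mat P_\tau$ onto the span of the columns in $\tau$ therefore satisfies
\[
\frac{\|\mat P_\tau\mat A\vv\|^2}{\|\mat A\vv\|^2}=\lambda\,\vv_\tau^*\mat G_{\tau\tau}^{-1}\vv_\tau\le\frac{\pi^2}{(n+1)^2}\cdot\frac{(m+1)^2}4\cdot\frac{2m}{n+1}.
\]
Thus $\E\mat P_\tau$ has an eigenvector in the range of $\mat A$ with eigenvalue at most $\mu$. Take it as the data vector. The expected residual is multiplied by $\mat I-\E\mat P_\tau$ at every step, and Jensen's inequality completes the proof.
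\end{proof}

\subsection{Proof of the result for wide kernels}
Lemma~\ref{lem:uniform} loses a factor for each root of the filter. We avoid this with a second set of windows, which is used only in the analysis. Their norms as multipliers are bounded independently of $D$. The construction combines a dilation inequality of Rivlin's type~\cite{rivlin} with elementary facts about contraction semigroups.

\begin{lemma}\label{lem:mult}
For $t\in[n]$ and $i\in\mathbb Z$, put
\[
\Delta(t)=\Big(\frac1{t+D}+\frac1{n+1-t+D}\Big)^{-1},\qquad
\zeta_i(t)=\frac1{c_0}\int_{2^i}^{2^{i+1}}e^{-\Delta(t)/u-u/\Delta(t)}\,\frac{du}u,
\]
where $c_0=\int_0^\infty e^{-v-1/v}\,dv/v$. Then $\sum_i\zeta_i=1$, and $\|\zeta_i\vx\|_w\le c_0^{-1}\|\vx\|_w$ for all $w\in\cone_D$ and $\vx\in\CC^n$.
\end{lemma}

\begin{proof}
The first claim follows from the substitution $v=u/\Delta(t)$. For the second, let $w$ equal~\eqref{eq:FR}. If $|z|\le1$ and $0<\rho\le1$, then
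\[
|1-\rho z|^2-\rho^2|1-z|^2=(1-\rho)(1+\rho-2\rho\operatorname{Re}z)\ge0 .
\]
Apply this with $z=a_ie^{\ii\theta}$ for each root. With the polynomial $Y(z)=\prod_i(1-a_iz)\sum_t\vx(t)z^t$, we obtain
\[
\big\|\big(\rho^{t+D}\vx(t)\big)_t\big\|_w^2\le\frac1{2\pi}\int|Y(\rho e^{\ii\theta})|^2d\theta\le\frac1{2\pi}\int|Y(e^{\ii\theta})|^2d\theta=\|\vx\|_w^2 .
\]

Call a matrix $\mat F$ \emph{accretive} if $\operatorname{Re}\langle\mat F\vx,\vx\rangle_w\ge0$ for all $\vx\in\CC^n$. By differentiation, this holds exactly when $e^{-u\mat F}$ is a contraction in $\|\cdot\|_w$ for all $u\ge0$. We have shown that multiplication by $t+D$ is accretive. By reflection, so is multiplication by $n+1-t+D$. Sums and inverses of accretive matrices are accretive, so multiplication by $1/\Delta$ and by $\Delta$ are both accretive. The integrand defining $\zeta_i$ is therefore a product of two contractions, and the measure $du/u$ has mass $\log2<1$ on $[2^i,2^{i+1}]$.
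\end{proof}

We also need decay in frequency. Suppose that $F$ is supported in an interval of length at most $2\ell$, where $\ell\ge1$, and that $|F^{(k)}|\le C^kk!^2\ell^{-k}$. Taking the Fourier transform of $\nabla^kF$ gives
$|1-e^{\ii\theta}|^k|\hat F(\theta)|\le(2\ell+k+1)C^kk!^2\ell^{-k}$.
Choosing $k=\lfloor c\sqrt{\ell|\theta|}\rfloor$ with $c$ small, we find
\begin{equation}\label{eq:decay}
|\hat F(\theta)|\le C\ell e^{-c\sqrt{\ell|\theta|}},\qquad\text{and in particular}\qquad
|\hat{\vpsi}_\alpha(\theta)|\le C\sqrt n\,e^{-c\sqrt{\ell_\alpha|\theta-\xi_\alpha|}} .
\end{equation}
Several error terms below are bounded by $Ce^{-cM}$ with absolute constants. We fix $C_0\ge2$ so large that all of them are at most
\[
\eta=(4n)^{-10dD}.
\]
Other constants in this subsection may depend on $d$. By~\eqref{eq:cond}, every $n\times n$ matrix $\mat F$ satisfies
\begin{equation}\label{eq:transfer}
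\|\mat F\vx\|_w\le(4n)^D\|\mat F\|\,\|\vx\|_w\qquad(w\in\cone_D),
\end{equation}
where $\|\mat F\|$ is the spectral norm.

\begin{lemma}\label{lem:split}
For the one-dimensional blocks~\eqref{eq:blocks}, there are matrices $\mat R_\tau$, independent of $w$, such that for all $w\in\cone_D$ and $\vx\in\CC^n$,
\[
\sum_\tau\mPsi_\tau\mat R_\tau=\mat I,\qquad
\sum_\tau\|\mat R_\tau\vx\|^2\le4\|\vx\|^2,\qquad
\sum_\tau\|\mPsi_\tau\mat R_\tau\vx\|_w^2\le C\log^2n\,\|\vx\|_w^2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: localization in position.} Let $\tilde\zeta_i$ agree with $\zeta_i$ where $2^i/M\le\Delta(t)\le2^iM$, and vanish elsewhere. The discarded parts involve only values $v=u/\Delta(t)$ with $v>M$ or $v<2/M$. Hence
\[
0\le\sum_i(\zeta_i-\tilde\zeta_i)\le Ce^{-M/2}\le\eta .
\]
Since $1\le\Delta\le2n$, only $O(\log(nM))=O(\log n)$ of the $\tilde\zeta_i$ are nonzero. Also $\delta/2\le\Delta\le\delta+D\le M\delta$, so $\delta$ varies by a factor of at most $2M^3$ on the support of each one.

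Assign each nonzero $\tilde\zeta_i$ to the largest power of two $q$ that does not exceed the minimum of $\delta$ on its support. Let $\vartheta_q$ be the sum of the functions assigned to $q$. Then $q\le\delta\le4M^3q$ on the support of $\vartheta_q$, and $1-\eta\le\sum_q\vartheta_q\le1$. By Lemma~\ref{lem:mult} and~\eqref{eq:transfer}, the norm of $\vartheta_q$ as a multiplier is at most a constant times the number of its summands. Therefore
\begin{equation}\label{eq:position}
\sum_q\|\vartheta_q\vx\|^2\le\|\vx\|^2,\qquad\sum_q\|\vartheta_q\vx\|_w^2\le C\log^2n\,\|\vx\|_w^2 .
\end{equation}

\emph{Step 2: localization in frequency.} The function $\beta(s)=\sigma(1+4s)\sigma(1-4s)$ equals one at zero and vanishes for $|s|\ge\frac12$. For $\tau=\tau_{q,m}$, define
\[
\phi_{q,m}(t)=q^{-1}\beta(t/q)e^{-2\pi\ii mt/q},\qquad\vy_\tau=\phi_{q,m}*(\vartheta_q\vx).
\]
The sum of the $\phi_{q,m}$ over $m$ is the unit impulse. By Parseval's identity, $\sum_m|\hat\phi_{q,m}(\theta)|^2=q^{-1}\sum_t\beta(t/q)^2\le1$. Together with~\eqref{eq:position}, this gives
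\begin{equation}\label{eq:pieces}
\Big\|\vx-\sum_\tau\vy_\tau\Big\|\le\eta\|\vx\|,\qquad
\sum_\tau\|\vy_\tau\|^2\le\|\vx\|^2,\qquad
\sum_\tau\|\vy_\tau\|_w^2\le C\log^2n\,\|\vx\|_w^2 .
\end{equation}
On the support of $\vy_\tau$ we have $q/2\le\delta\le5M^3q$. In particular, this support lies in $[n]$.

\emph{Step 3: expansion in the frame.} By (W3), $\vpsi_\alpha^*\vy_\tau=0$ unless $q/6\le\ell_\alpha\le30M^3q$. Suppose that $\ell_\alpha$ is in this range but $\alpha\notin\tau$. Then every $\theta$ is at distance at least $M^2/(2q)$ from $\xi_\alpha$ or from $2\pi m/q$. Applying~\eqref{eq:decay} to both factors gives
\[
|\vpsi_\alpha^*\vy_\tau|\le\max_\theta|\hat{\vpsi}_\alpha(\theta)\hat\phi_{q,m}(\theta)|\,\|\vx\|\le C\sqrt n\,e^{-cM}\|\vx\|\le\sqrt n\,\eta\|\vx\| .
\]
Define $\mat R_\tau^0\vx=\mPsi_\tau^*\vy_\tau$. Since $\mPsi\mPsi^*=\mat I$ and at most $2n$ coefficients are omitted,
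\[
\|\mPsi_\tau\mat R_\tau^0\vx-\vy_\tau\|\le2n\eta\|\vx\| .
\]
By~\eqref{eq:transfer} and~\eqref{eq:pieces}, the $\mat R_\tau^0$ satisfy the two inequalities of the lemma, the first with constant one. Moreover, $\mat S=\sum_\tau\mPsi_\tau\mat R_\tau^0$ satisfies $\|\mat S-\mat I\|\le5n^2\eta$. By~\eqref{eq:transfer} again, $\mat S-\mat I$ has norm at most $\frac12$ with respect to both $\|\cdot\|$ and $\|\cdot\|_w$. The matrices $\mat R_\tau=\mat R_\tau^0\mat S^{-1}$ have all the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
Scale $g$ so that $g_0=1$, and write $\mT=\mT_n(g)$. By~\eqref{eq:cond}, the coordinate projections $\mat F_t$ on $\CC^n$ satisfy $\sum_t\|\mat F_t\vx\|_w^2\le(4n)^{2D}\|\vx\|_w^2$. Lemma~\ref{lem:tensorize} then gives $\mT\succeq\gamma\mat I$, where $\gamma=(4n)^{-2dD}$. Put
\[
\mat G_\tau=\mPsi_\tau^*\mT\mPsi_\tau+\gamma\mat I,\qquad\mat B=\sum_{\tau\in\mathcal F}\mPsi_\tau\mat G_\tau^{-1}\mPsi_\tau^* .
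\]
We claim that
\begin{equation}\label{eq:wide}
(C\log^{2d}n)^{-1}\,\mT^{-1}\preceq\mat B\preceq CM^{6d}\,\mT^{-1}.
\end{equation}

\emph{Lower bound.} Let $\vc_\tau=(\mat R_{\tau_1}\otimes\dots\otimes\mat R_{\tau_d})\vx$. By Lemmas~\ref{lem:split} and~\ref{lem:tensorize}, $\vx=\sum_\tau\mPsi_\tau\vc_\tau$ and
\[
\sum_\tau\vc_\tau^*\mat G_\tau\vc_\tau\le C\log^{2d}n\,\|\vx\|_g^2+4^d\gamma\|\vx\|^2\le C\log^{2d}n\,\|\vx\|_g^2 .
\]
Lemma~\ref{lem:schwarz}(a) applies.

\emph{Upper bound.} Call $\tau_{q,m}$ and $\tau_{q',m'}$ \emph{neighbors} if
\[
\max(q/q',q'/q)\le3240M^4\qquad\text{and}\qquad|2\pi m/q-2\pi m'/q'|\le3M^2/\min(q,q').
\]
Each block has $O(M^6)$ neighbors. Suppose that $\alpha$ and $\alpha'$ belong to two blocks that are not neighbors. We check that
\begin{equation}\label{eq:far}
|\vpsi_\alpha^*Z^s\vpsi_{\alpha'}|\le n\eta\qquad(|s|\le D).
\end{equation}
The left side is zero unless the two supports are within distance $D$. In that case (W3) gives $\ell_\alpha\le18(D+1)\ell_{\alpha'}$, so $q\le6\ell_\alpha\le3240M^4q'$, and likewise with $q$ and $q'$ exchanged. The frequency condition must then fail. Thus $|\xi_\alpha-\xi_{\alpha'}|\ge M^2/\min(q,q')$, while $\ell_\alpha,\ell_{\alpha'}\ge\min(q,q')/6$. By~\eqref{eq:decay}, $|\hat{\vpsi}_\alpha\hat{\vpsi}_{\alpha'}|\le Cne^{-cM}$ everywhere, which proves~\eqref{eq:far}.

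Call two members of $\mathcal F$ neighbors if their factors are neighbors in every coordinate. Each member has at most $\Lambda=O(M^{6d})$ neighbors. If $\tau$ and $\tau'$ are not neighbors, then~\eqref{eq:far} and $|g_s|\le1$ bound each entry of $\mPsi_\tau^*\mT\mPsi_{\tau'}$ by $(2D+1)^dn\eta$. The sizes of all blocks sum to at most $(2n)^{2d}$. The matrix formed by all these entries thus has norm at most $(2n)^{2d}(3n)^dn\eta\le\gamma$. Using the Cauchy--Schwarz inequality for the neighboring pairs, we obtain, for arbitrary $(\vc_\tau)$,
\[
\Big\|\sum_\tau\mPsi_\tau\vc_\tau\Big\|_g^2\le\Lambda\sum_\tau\|\mPsi_\tau\vc_\tau\|_g^2+\gamma\sum_\tau\|\vc_\tau\|^2\le\Lambda\sum_\tau\vc_\tau^*\mat G_\tau\vc_\tau .
\]
Lemma~\ref{lem:schwarz}(b) completes the proof of~\eqref{eq:wide}.

\emph{Part (i).} Let $\bm e$ be the current error and $\vr=\mT\bm e$. Since $\mat G_\tau\succeq\mPsi_\tau^*\mT\mPsi_\tau$, the correction $-\mPsi_\tau\mat G_\tau^{-1}\mPsi_\tau^*\vr$ lowers $\|\bm e\|_g^2$ by at least $\vr^*\mPsi_\tau\mat G_\tau^{-1}\mPsi_\tau^*\vr$. Exact minimization does at least as well. Average over the fewer than $2^dN$ blocks and use~\eqref{eq:wide}.

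\emph{Part (ii).} The one-dimensional tables $\mPsi^*Z^s\mPsi$, $|s|\le D$, are computed with FFTs in $O(Dn^2\log n)$ operations. This is $O(NM)$ because $d\ge2$. Each entry of each $\mat G_\tau$ then costs $O(D^d)$. There are $O(N)$ of these matrices, each of order $O(M^{5d})$, so forming and inverting all of them costs $O(NM^{15d})$. After that, a product with $\mat B$ or $\mT$ costs $O(NM^{10d})$. By~\eqref{eq:wide}, conjugate gradients preconditioned by $\mat B$ needs $O(M^{4d}\log(2/\varepsilon))$ iterations.
\end{proof}

\section{Application to Deblurring}\label{sec:app}

Let $h\ne0$ be a kernel supported in $\{0,\dots,D\}^d$. We consider two models with no periodic direction.
\begin{itemize}
\item In the \emph{full} model, the scene $\vx$ is supported in $[n]^d$, and all of $\mat A_{\rm f}\vx=h*\vx$ is recorded. This system is over-determined.
\item In the \emph{cropped} model, the scene $\bm z$ is unknown on $\{1-D,\dots,n\}^d$, and $\mat A_{\rm c}\bm z$ is the restriction of $h*\bm z$ to $[n]^d$. This system is under-determined and imposes no boundary condition.
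\end{itemize}

\begin{corollary}\label{cor:deblur}
Fix $d\ge2$ and $D$. For every such $h$ and all data $\bm b$, Algorithm~\ref{alg:toep} computes each of the following in $O(N\log N\log(2/\varepsilon))$ expected operations, with a constant depending only on $d$ and $D$.
\begin{enumerate}
\item[(a)] Given any $\lambda\ge0$, a vector $\vx$ such that $\Phi(\vx)=\|\mat A_{\rm f}\vx-\bm b\|^2+\lambda\|\vx\|^2$ satisfies
\[
\E\,\Phi(\vx)-\min\Phi\le\varepsilon^2\big(\Phi(0)-\min\Phi\big).
\]
\item[(b)] A vector $\bm z$ with $\E\|\bm z-\mat A_{\rm c}^\dagger\bm b\|^2\le\varepsilon^2\|\mat A_{\rm c}^\dagger\bm b\|^2$.
\end{enumerate}
The method of Theorem~\ref{thm:wide}(ii) meets both guarantees deterministically in $O(N(D\log n)^{15d}\log(2/\varepsilon))$ operations, with a constant depending only on $d$.
\end{corollary}

\begin{proof}
For (a), take $g=|\hat h|^2+\lambda$ and $\bm f=\mat A_{\rm f}^*\bm b$. Then $\Phi(\vx)-\min\Phi=\|\vx-\vx^\ddagger\|_g^2$. For (b), take $g=|\hat h|^2$ and $\bm f=\bm b$. The adjoint $\mat A_{\rm c}^*$ is full convolution with $\overline{h(-\,\cdot)}$, so $\mat A_{\rm c}\mat A_{\rm c}^*=\mT_n(g)$ and $\mat A_{\rm c}^\dagger\bm b=\mat A_{\rm c}^*\vx^\ddagger$. Return $\bm z=\mat A_{\rm c}^*\vx$, and note that $\|\mat A_{\rm c}^*\vy\|=\|\vy\|_g$ for all $\vy$.
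\end{proof}

Factorized operators need no separate treatment. Two successive full blurs, or two successive cropped blurs, form a blur of the same type whose degree is the sum of the two degrees. The same is true of blur tensors. No consistency assumption on an intermediate system is required. The two $5\times5$ filters used in~\cite{castillo} correspond to $D=8$.

Several exposures of one scene under the full model, and penalties on finite differences of the zero-extended scene, add further squares to $g$. Theorems~\ref{thm:toep} and~\ref{thm:wide} cover them as well.

\section{Conclusion}

For kernels of bounded width, one family of update directions gives Gauss-Seidel rates that do not depend on the conditioning of the blur. The proof rests on an estimate that holds uniformly over all one-dimensional filters of a given length, which is what a slice method under the t-product requires. The same uniformity gives nearly linear solvers for all banded multilevel Toeplitz systems with a nonzero nonnegative scalar symbol, for fixed bandwidth and any fixed number of levels.

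Our results concern exact arithmetic. We have not optimized the constants or carried out numerical experiments, so the practical value of the methods remains to be tested. The theorems do not cover spatially varying kernels, matrix-valued symbols, or fields of view other than boxes. They also do not cover the square model in which the scene has a zero background and the blurred image is cropped as well, unless the symbol of the centered kernel is itself nonnegative. Extending the construction to convex fields of view seems a natural next step.

\begin{thebibliography}{99}

\bibitem{ad} A. Aric\`o and M. Donatelli. A V-cycle multigrid for multilevel matrix algebras: proof of optimality. \emph{Numer. Math.}, 105, 2007.

\bibitem{cai} Y. Cai, M. Donatelli, D. Bianchi, and T.-Z. Huang. Regularization preconditioners for frame-based image deblurring with reduced boundary artifacts. arXiv:1504.07234, 2015.

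\bibitem{castillo} A. Castillo, J. Haddock, I. Hartsock, P. Hoyos, L. Kassab, A. Kryshchenko, K. Larripa, D. Needell, S. Suryanarayanan, and K. Yacoubou Djima. Block Gauss-Seidel methods for t-product tensor regression. arXiv:2503.19155, 2025.

\bibitem{cm} R. Coifman and Y. Meyer. Remarques sur l'analyse de Fourier \`a fen\^etre. \emph{C. R. Acad. Sci. Paris S\'er. I}, 312, 1991.

\bibitem{dgm} I. Daubechies, A. Grossmann, and Y. Meyer. Painless nonorthogonal expansions. \emph{J. Math. Phys.}, 27, 1986.

\bibitem{dnry} M. Derezi\'nski, D. Needell, E. Rebrova, and J. Yang. Randomized Kaczmarz methods with beyond-Krylov convergence. arXiv:2501.11673, 2025.

\bibitem{fs} G. Fiorentino and S. Serra. Multigrid methods for symmetric positive definite block Toeplitz matrices with nonnegative generating functions. \emph{SIAM J. Sci. Comput.}, 17, 1996.

\bibitem{fh} R. Fischer and T. Huckle. Multigrid methods for anisotropic BTTB systems. \emph{Linear Algebra Appl.}, 417, 2006.

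\bibitem{go95} M. Griebel and P. Oswald. Tensor product type subspace splittings and multilevel iterative methods for anisotropic problems. \emph{Adv. Comput. Math.}, 4, 1995.

\bibitem{go12} M. Griebel and P. Oswald. Greedy and randomized versions of the multiplicative Schwarz method. \emph{Linear Algebra Appl.}, 437, 2012.

\bibitem{gw} R. Gundy and R. Wheeden. Weighted integral inequalities for the nontangential maximal function, Lusin area integral, and Walsh--Paley series. \emph{Studia Math.}, 49, 1974.

\bibitem{hormander} L. H\"ormander. On the theory of general partial differential operators. \emph{Acta Math.}, 94, 1955.

\bibitem{israel} A. Israel. The eigenvalue distribution of time-frequency localization operators. arXiv:1502.04404, 2015.

\bibitem{ji} L.-L. Ji, N.-H. Ke, and J.-F. Yin. Randomized average block coordinate descent method with heavy-ball momentum for tensor least squares problem under the t-product. arXiv:2609.14516, 2026.

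\bibitem{kilmer} M. Kilmer and C. Martin. Factorization strategies for third-order tensors. \emph{Linear Algebra Appl.}, 435, 2011.

\bibitem{ll} D. Leventhal and A. Lewis. Randomized methods for linear constraints: convergence rates and conditioning. \emph{Math. Oper. Res.}, 35, 2010.

\bibitem{lrt} R. Lipton, D. Rose, and R. Tarjan. Generalized nested dissection. \emph{SIAM J. Numer. Anal.}, 16, 1979.

\bibitem{lok} J. Lok and E. Rebrova. Subspace-constrained randomized coordinate descent for linear systems with good low-rank matrix approximations. arXiv:2506.09394, 2025.

\bibitem{mallat} S. Mallat. \emph{A Wavelet Tour of Signal Processing}. Academic Press, third edition, 2009.

\bibitem{nct} M. Ng, R. Chan, and W.-C. Tang. A fast algorithm for deblurring models with Neumann boundary conditions. \emph{SIAM J. Sci. Comput.}, 21, 1999.

\bibitem{nsv} D. Noutsos, S. Serra-Capizzano, and P. Vassalos. Matrix algebra preconditioners for multilevel Toeplitz systems do not insure optimal convergence rate. \emph{Theoret. Comput. Sci.}, 315, 2004.

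\bibitem{rivlin} T. Rivlin. On the maximum modulus of polynomials. \emph{Amer. Math. Monthly}, 67, 1960.

\bibitem{st} S. Serra-Capizzano and E. Tyrtyshnikov. Any circulant-like preconditioner for multilevel matrices is not superlinear. \emph{SIAM J. Matrix Anal. Appl.}, 21, 2000.

\end{thebibliography}

\end{document}
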